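\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\FDRw}{\overline{FDR}}
\newcommand{\Pw}{\underline{\Pi}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{On the limits of FDR control by SLOPE and other procedures, conditionally on a Gaussian design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kos and Bogdan proved that SLOPE, with the Benjamini--Hochberg sequence inflated by a fixed factor $1+\delta$, has vanishing False Discovery Rate (FDR) and full power under an $n\times p$ i.i.d.\ Gaussian design, provided that the $k=o(p)$ non-zero coefficients are strong and $k^2\log p/n\to0$. We study how far this can be improved when FDR is computed conditionally on the design and must be small for all admissible coefficient vectors at once. For FDR control, the signal strength assumption can be dropped, or the sparsity assumption can be relaxed to $k\log(p/k)/n\to0$, but not both. When $k\to\infty$ and $k=p^{\theta+o(1)}$ with $\theta<1$, the worst conditional FDR over $k$-sparse vectors jumps from $0$ to $1$ at an explicit value of $k^2\log p/n$. When $p$ grows like a power of $n$ larger than one, we also give limits for all procedures that control this FDR and are to detect coefficients of order $\sqrt{\log p}$. If the noise level is only known to lie in an interval, the order $k\asymp\sqrt{n/\log p}$ cannot be improved. If it is known exactly, the boundary moves to $k\asymp\sqrt n$. There we find the exact limit of the optimal power against coefficients above the universal threshold, and attain it by a screened version of SLOPE. Our lower bounds concern the conditional FDR, not its average over the design at a fixed coefficient vector.
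\end{abstract}

\section{Introduction}

We are interested in selecting the non-zero coordinates of a sparse vector $b\in\mathbb R^p$ in the model
\begin{equation}\label{model}
Y=Xb+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),
\end{equation}
where $X$ has i.i.d.\ $N(0,1/n)$ entries and is independent of $\epsilon$. Unless stated otherwise, $\sigma=1$. The SLOPE estimator of \citet{SLOPE} is
\begin{equation}\label{slope}
\hat b\in\operatorname*{argmin}_v\Big\{\tfrac12\|Y-Xv\|^2+J(v)\Big\},\qquad J(v)=\sum_{i=1}^p\lambda_i|v|_{(i)}.
\end{equation}
Here $\|\cdot\|$ is the Euclidean norm, $|v|_{(1)}\ge\dots\ge|v|_{(p)}$ are the sorted absolute values, and $\lambda_1\ge\dots\ge\lambda_p\ge0$. A constant sequence gives LASSO. Under an orthogonal design, SLOPE tuned with the thresholds $t_i=\Phi^{-1}(1-qi/(2p))$ of \citet{BH} keeps FDR below $q$. This guarantee holds for the given design and for every $b$.

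For Gaussian designs, \citet{SC} showed that the inflated sequence
\begin{equation}\label{lam}
\lambda_i=c\,t_i,\qquad c=1+\delta,\quad \delta>0,\quad q\in(0,1),
\end{equation}
estimates sparse vectors at the minimax rate. \citet{KB} proved that it also gives FDR tending to $0$ and power tending to $1$ if
\begin{equation}\label{KBass}
\frac kp\to0,\qquad \frac{k^2\log p}{n}\to0,\qquad \min_{b_j\ne0}|b_j|\ge 2c\sqrt{2\log p},
\end{equation}
where $k$ is the number of non-zero coefficients. On the basis of simulations they suggested that the last condition is not needed for FDR control, that the second one is needed, and that the heuristic sequence of \citet{SLOPE} tolerates a larger $k$. Other work describes the FDR of SLOPE for fixed $p$ \citep{HWB}, or for $k$, $n$ and $p$ of the same order \citep{HL,BKRS}.

The FDR in the theorem of Kos and Bogdan is an average over $X$ for a fixed $b$. An analyst, however, has one design matrix and does not know $b$. The direct analogue of the orthogonal guarantee is that, on most designs, FDR is small for \emph{all} sparse $b$. We show that $k^2\log p/n$ is exactly the quantity which governs this property. Below an explicit constant the property holds with no assumption on the signal strength. Above it, there are $k$ moderate effects which all stay undetected and together cause one false discovery, so that FDR tends to $1$. We then ask whether another procedure could do better when $p$ is polynomially larger than $n$. Without exact knowledge of $\sigma$, at most a constant factor in $k$ can be gained. With it, the gain is a factor of order $\sqrt{\log p}$, and we compute the optimal power at the new boundary.

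Two earlier square-root barriers are closest to ours. \citet{CLTZ} show that support recovery needs $n\gtrsim k^2$ when both the signal and the noise may be chosen after seeing $X$. Their lower bound uses adversarial noise. Our noise is Gaussian and independent of $X$, as in what they call the partially adaptive model. \citet{CG} show that confidence intervals of parametric length for one coefficient require $k\lesssim\sqrt n/\log p$ when the design covariance and $\sigma$ are unknown. For their unconditional criterion this barrier disappears in our setting of identity covariance and known $\sigma$. Neither of these lower bounds concerns FDR or identifies constants. The techniques which we borrow are credited where they are used.

\section{Asymptotic Properties Conditionally on the Design}

\subsection{Conditional False Discovery Rate and Power}

A procedure is a measurable, possibly randomized, map from $(X,Y)$ to a set $\hat S\subseteq\{1,\dots,p\}$. For SLOPE, $\hat S$ is the support of $\hat b$. Let $S$ be the support of $b$, and put $R=|\hat S|$, $V=|\hat S\setminus S|$ and $TR=|\hat S\cap S|$. With $P_X$ and $\E_X$ denoting probability and expectation given $X$, define
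\[
FDR_X(b)=\E_X\Big(\frac{V}{R\vee1}\Big),\qquad \Pi_X(b)=\frac{\E_X(TR)}{|S|}.
\]
Throughout, $\ell=\sqrt{2\log p}$. Let $\B(k)$ be the set of vectors with at most $k$ non-zero coordinates, and let
\[
\B(k,a)=\Big\{b\in\B(k)\setminus\{0\}:\ \min_{j\in S}|b_j|\ge a\ell\Big\}.
\]
Our criteria are
\[
\FDRw=\sup_{b\in\B(k)}FDR_X(b),\qquad \Pw(a)=\inf_{b\in\B(k,a)}\Pi_X(b).
\]
Both are functions of $X$. They are measurable because $FDR_X$ and $\Pi_X$ are continuous on the set of vectors with a given support. Limits are taken as $n\to\infty$, with $p=p_n$ and $k=k_n\ge1$, while $q$, $\delta$ and $a$ stay fixed.

\subsection{The threshold for SLOPE}

We first show that each of the last two conditions in \eqref{KBass} can be weakened separately.

\begin{theorem}\label{thm1}
Consider SLOPE with the sequence \eqref{lam}, and assume that
\begin{equation}\label{basic}
k/p\to0\qquad\text{and}\qquad k\log(p/k)/n\to0.
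\end{equation}
The following limits hold in probability, uniformly in $\sigma\in(0,1]$.
\begin{itemize}
\item[(i)] If $a>c$, then $\sup_{b\in\B(k,a)}FDR_X(b)\to0$ and $\Pw(a)\to1$.
\item[(ii)] There is $\tau_0=\tau_0(q,\delta)>0$ such that $\FDRw\to0$ if $\limsup k^2\log(p/k)/n\le\tau_0$.
\end{itemize}
\end{theorem}

By bounded convergence, the same limits hold after averaging over $X$. In particular, part (ii) proves the conjecture in Remark 2.3 of \citet{KB}. Our first main result shows that the two improvements cannot be combined, and locates the point of failure.

\begin{theorem}\label{thm2}
Consider SLOPE with the sequence \eqref{lam}, and assume that
\begin{equation}\label{crit}
k\to\infty,\qquad \frac{\log k}{\log p}\to\theta\in[0,1),\qquad \frac{k^2\log p}{n}\to\tau\in[0,\infty).
\end{equation}
Put
\[
\tau^*=\frac{c^2}{2(1-\theta)(\beta^*)^2},\qquad
\beta^*=\begin{cases}c-\sqrt\theta&\text{if }\theta\le c^{-2},\\[2pt] \sqrt{(c^2-1)(1-\theta)}&\text{if }\theta>c^{-2}.\end{cases}
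\]
Then, in probability,
\[
\FDRw\to0\quad\text{if }\tau<\tau^*,\qquad\qquad \FDRw\to1\quad\text{if }\tau>\tau^*.
\]
\end{theorem}

Since $\B(k)$ grows with $k$, the failure persists at all larger values of $k$.

\begin{remark}[The example]
Take the $k$ columns which have the largest absolute inner products with $X_1$. Give each of them a coefficient slightly smaller than $\beta^*\ell$ in absolute value, with the sign of that inner product. For $\tau>\tau^*$ we prove that, with probability tending to one, SLOPE selects the null variable $X_1$ and nothing else.
\end{remark}

\subsection{Limits for other procedures}

In this subsection we assume that
\begin{equation}\label{poly}
\frac{\log(p/n)}{\log p}\to\rho\in(0,1).
\end{equation}
Some restriction of this kind is natural, since for $n\ge2p$ the knockoff method of \citet{BC} controls the conditional FDR at every sparsity. We write $e_1$ for the first vector of the standard basis.

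\begin{theorem}\label{thm3}
Assume \eqref{poly}, let $a>0$, and suppose that $\liminf k^2\log p/n>4a^2/\rho^2$.
\begin{itemize}
\item[(i)] SLOPE with any tuning sequence such that $\lambda_1\le(a+o(1))\ell$ has $\FDRw\to1$ in probability.
\item[(ii)] Let $\sigma_0\in(0,1)$. If a procedure, which is not given $\sigma$, satisfies
$\sup_{\sigma\in[\sigma_0,1]}\FDRw\le q+o_P(1)$, then at $\sigma=1$
\[
\limsup\E\,\Pi_X(a\ell e_1)\le q.
\]
\end{itemize}
\end{theorem}

Part (i) covers LASSO, and with $a=1$ it covers the heuristic sequence of \citet{SLOPE}, whose first element is $t_1$. The power $q$ in part (ii) is that of the rule which ignores the data and selects $X_1$ with probability $q$. In view of Theorem \ref{thm1}, for $a>c$ SLOPE therefore reaches the best possible order of $k$ among procedures that tolerate a fixed uncertainty about $\sigma$.

If $\sigma$ is known exactly, undetected effects can be noticed through the residual sum of squares. This leads to the following procedure.

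\begin{definition}[Screened SLOPE]\label{screen}
Let $r=\lceil\log^2p\rceil$ and compute SLOPE with the sequence \eqref{lam}. If it selects more than $r$ variables, return them all. Otherwise put
\[
\hat E=\Big(\|Y-X\hat b\|^2-n+\sqrt{2n}\,\Phi^{-1}(1-q)\Big)_+.
\]
Regress $X_j$ on the $\lfloor n/\log^2p\rfloor$ other columns with the largest values of $|X_i'X_j|$, and let $v_j$ be the residual, rescaled so that $v_j'X_j=1$. Put
\[
\psi_j=\max_{i\ne j}|v_j'X_i|,\qquad \tilde b_j=\hat b_j+v_j'(Y-X\hat b).
\]
Return the indices $j$ for which $\hat b_j\neq0$ and
\begin{equation}\label{rule}
|\tilde b_j|>\psi_j\sqrt{(k+r)\hat E}+\sqrt\ell.
\end{equation}
\end{definition}

The vectors $v_j$ are a variant of the restricted projections of \citet{ZZ}. Adding a bound on the bias to the critical value is in the spirit of \citet{AKK}, and bounding the estimation error through the residuals is in the spirit of \citet{NG}. Our second main result is that this combination is exactly optimal.

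\begin{theorem}\label{thm4}
Assume \eqref{poly}, $\sigma=1$, $a>1$ and $k/\sqrt n\to\gamma\in(0,\infty)$. Put
\[
\Pi^*=\Phi\big(\Phi^{-1}(q)+\mu\big),\qquad \mu=\frac{a^2}{\sqrt2\,\rho\gamma}.
\]
\begin{itemize}
\item[(i)] Every procedure with $\FDRw\le q+o_P(1)$ satisfies
\[
\limsup\E\,\Pw(a)\le\limsup\E\,\Pi_X(a\ell e_1)\le\Pi^*.
\]
\item[(ii)] Screened SLOPE with $1<c<a$ satisfies $\FDRw\le q+o_P(1)$ and $\Pw(a)\ge\Pi^*-o_P(1)$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Assume \eqref{poly}, $\sigma=1$ and $a>1$. A procedure with $\FDRw\to0$ and $\Pw(a)\to1$ in probability exists if and only if $k=o(\sqrt n)$.
\end{corollary}

\begin{proof}
If $k\ge\gamma\sqrt n$ along a subsequence, apply Theorem \ref{thm4}(i) along it, with $\lceil\gamma\sqrt n\rceil$ in place of $k$, and note that $\Pi^*<1$. If $k=o(\sqrt n)$, apply part (ii) with $\lceil\gamma\sqrt n\rceil$ in place of $k$. Choosing first $q$ and then $\gamma$ small makes both $q$ and $1-\Pi^*$ arbitrarily small. A diagonal argument completes the proof.
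\end{proof}

\begin{remark}[The setting simulated by Kos and Bogdan]
Their simulations use $p=0.05n^{3/2}$, so that $\rho=1/3$ and, at the critical sparsity, $\theta=1/3$. For $\delta=0.1$ we get $\tau^*\approx3.32$. For the heuristic sequence, $\FDRw\to1$ whenever $\liminf k^2\log p/n>36$. These statements concern vectors $b$ which depend on $X$, so they do not conflict with simulations in which $b$ is fixed in advance.
\end{remark}

\section{Roadmap of the Proofs}

In this section we deduce the theorems from several lemmas, which are proved in the Appendix. The letter $C$ denotes constants which depend only on $q$, $\delta$ and the limits in the hypotheses.

\subsection{Support of SLOPE on a typical design}

Let $\Lambda_m^2=\sum_{i\le m}\lambda_i^2$. Then $\Lambda_m^2/m$ is non-increasing, and $J(v)\le\Lambda_m\|v\|$ for $m$-sparse $v$. We have $t_m\ge t_p=\Phi^{-1}(1-q/2)>0$. Since $e^{x^2/2}(1-\Phi(x))$ decreases on $[0,\infty)$, for $i\le m$
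\begin{equation}\label{tfacts}
t_m^2\le2\log\frac{p}{qm},\qquad t_i^2\le t_m^2+2\log\frac mi,\qquad \Lambda_m^2\le c^2m(t_m^2+2)\le Cmt_m^2.
\end{equation}
Also $t_m^2\sim2\log(p/m)$ as $m/p\to0$, and hence $t_m^2\ge\log(ep/m)/C$ for all $m$. Condition \eqref{basic}, which holds in Theorems \ref{thm1}, \ref{thm2} and \ref{thm4}, gives $\Lambda_k=o(\sqrt n)$.

Put $G=X'X$, $z=X'\epsilon$ and $h=\hat b-b$. Following \citet{KB}, we use
\[
U=X'(Y-X\hat b),\qquad \Gamma=(I-G)h,\qquad T=\hat b+U=b+z+\Gamma.
\]
Their Theorem 3.2 gives
\begin{equation}\label{S1}
\hat b_j\ne0\ \Longrightarrow\ |T_j|>\lambda_R.
\end{equation}
The optimality condition for \eqref{slope} is $U\in\partial J(\hat b)$. It says that $U'v\le J(v)$ for all $v$, with equality at $v=\hat b$. Hence, for any tuning sequence,
\begin{equation}\label{S2}
\sum_{j\in A}|T_j|\le\lambda_1+\dots+\lambda_{|A|}\qquad\text{whenever }A\cap\hat S=\emptyset.
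\end{equation}

We work on an event which does not involve $b$.

\begin{lemma}\label{lemQ}
Let $n,p\to\infty$. There are $C$ and $\eta_n\to0$ such that the event $Q$ on which
\begin{align}
\big|\|Xv\|-\|v\|\big|&\le CJ(v)/\sqrt n&&\text{for all }v\in\mathbb R^p,\label{Q1}\\
|z|_{(i)}&\le(1+\eta_n)t_i&&\text{for all }i\le p\label{Q2}
\end{align}
has probability tending to one. The same is true with a standard Gaussian vector in place of $z$. If \eqref{Q1} holds and $J(v)\le L\|v\|$ with $L\le\sqrt n$, then
\begin{equation}\label{gram}
|(G-I)v|_{(m)}\le C\,\frac{(\Lambda_m+L)\|v\|}{\sqrt{mn}}\qquad\text{for all }m\le p.
\end{equation}
\end{lemma}

Under \eqref{basic}, applying \eqref{gram} to the basis vectors gives
\begin{equation}\label{coh}
\max_{i,j}|(G-I)_{ij}|\le C\ell/\sqrt n=o(1).
\end{equation}
If \eqref{Q2} holds for $\sigma=1$, it also holds when the same noise vector is multiplied by $\sigma<1$.

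By Markov's inequality there are sets of designs, of probability tending to one, on which \eqref{Q1} holds and $P_X(Q)\to1$ uniformly. We call these designs \emph{typical}. Where they apply, the properties in Lemmas \ref{lemrow} and \ref{lemv} are included in this notion. In the upper bounds, ``with high probability'' means with $P_X$-probability $1-o(1)$, and all $o(\cdot)$ terms are uniform over typical $X$ and over $b$.

\begin{lemma}\label{lemV}
Assume \eqref{basic} and fix $\xi\in(0,1)$. For large $n$, on $Q$, every $b$ with $s\le k$ non-zero coordinates satisfies
\begin{itemize}
\item[(a)] $\|h\|\le C\Lambda_s$ and $J(h)\le C\Lambda_s\|h\|$;
\item[(b)] $|\Gamma|_{(m)}\le C(\Lambda_m+\Lambda_s)\Lambda_s/\sqrt{mn}$ for all $m$;
\item[(c)] $V\le\max\{\xi R,\ Cs\Lambda_s^2/n\}$.
\end{itemize}
The constant $C$ does not depend on $\xi$.
\end{lemma}

Kos and Bogdan bound the largest coordinate of $\Gamma$. Part (b) bounds all its order statistics, so that only few coordinates can be large even when the maximum is not small.

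\begin{proof}[Proof of Theorem \ref{thm1}]
For (ii), choose $\tau_0$ so small that $Ck\Lambda_k^2/n<1$ for large $n$. Since $V$ is an integer, Lemma \ref{lemV}(c) gives $V\le\xi R$ on $Q$, and $\xi$ is arbitrary.

For (i), suppose that $j\in S$ is not selected. Then $|T_j|\le\lambda_1=(c+o(1))\ell$ by \eqref{S2}, so $|z_j|$ or $|\Gamma_j|$ exceeds $(a-c)\ell/3$. The first event has $P_X$-probability $o(1)$. On $Q$ the second occurs for fewer than $\xi s$ indices, because
\[
|\Gamma|_{(\lceil\xi s\rceil)}\le\frac{C\Lambda_s^2}{\sqrt{\xi sn}}\le\frac{C\ell\Lambda_k}{\sqrt{\xi n}}=o(\ell).
\]
Thus $\Pi_X(b)\ge1-\xi-o(1)$ for every $\xi$, and the power tends to one. Consequently $R\ge s/2$ with high probability, and then $V/R\le\max\{\xi,C\Lambda_k^2/n\}$.
\end{proof}

By Lemma \ref{lemV}(c), the false discovery proportion can be large only when there are few discoveries. In that case $\Gamma$ is close to a vector which does not depend on the noise.

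\begin{lemma}\label{lemF}
Assume \eqref{basic}, and let the integer $r=r_n\ge1$ satisfy $r\Lambda_k^2=o(n)$ and $\log r=o(\log p)$. For $b\in\B(k)$, obtain $b^\circ$ by setting the $r$ coordinates of largest absolute value to zero, and let
\[
F=\{j:\ |((G-I)b^\circ)_j|\ge\delta\ell/2\}.
\]
For large $n$, on $Q\cap\{R\le r\}$, the vector $h+b^\circ$ is $2r$-sparse, all false discoveries belong to $F$, and
\[
\|b^\circ\|\le C\Lambda_k,\qquad |F|\le Ck^2\ell^2/n,\qquad \|\Gamma-(G-I)b^\circ\|_\infty=o(\ell).
\]
\end{lemma}

Both $b^\circ$ and $F$ are determined by $(X,b)$. When studying the event $Q\cap\{R\le r\}$ we may therefore assume the bounds on $\|b^\circ\|$ and $|F|$, since otherwise this event is empty.

\subsection{Proof of Theorem \ref{thm2}}

Let $\kappa=\sqrt{2(1-\theta)\tau}$. Then $\tau<\tau^*$ means $\kappa\beta^*<c$, and $\tau>\tau^*$ means $\kappa\beta^*>c$. Differentiation shows that
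\begin{equation}\label{beta}
\beta^*=\min_{0\le u\le\theta}\big\{c\sqrt{1-u}-\sqrt{\theta-u}\big\},
\end{equation}
with the minimum attained at $u^*=(c^2\theta-1)_+/(c^2-1)$. The next two lemmas explain the roles of $\kappa$ and $\beta^*$.

\begin{lemma}\label{lemrow}
Under \eqref{crit}, with probability tending to one, $\sum_{i\in A}|G_{ij}|\le\kappa+o(1)$ for all $j$ and all sets $A\not\ni j$ with $|A|\le k$.
\end{lemma}

\begin{lemma}\label{lemmany}
Assume \eqref{crit}. Fix an integer $r$ and a sufficiently small $\eta>0$. If more than $\eta k$ coordinates of $b\in\B(k)$ exceed $(\beta^*+\eta)\ell$ in absolute value, then $R>r$ with high probability.
\end{lemma}

\emph{The case $\tau<\tau^*$.} Fix $\xi\in(0,1)$. By Lemma \ref{lemV}(c) there is a constant $r$ such that, on $Q$, $V>\xi R$ implies $R\le r$. So it suffices to show that $P_X(V\ge1,\ R\le r)=o(1)$.

Let $B=\{i:|b_i|>(\beta^*+\eta)\ell\}$. If $|B|>\eta k$, Lemma \ref{lemmany} applies. Otherwise split $b^\circ$ into its parts outside $B$ and in $B$. Apply Lemma \ref{lemrow} to the first part, and \eqref{gram} with $m=1$ to the second. For $j\notin S$ this gives
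\begin{align*}
|((G-I)b^\circ)_j|&\le(\kappa+o(1))(\beta^*+\eta)\ell+C\Lambda_{\lceil\eta k\rceil}\Lambda_k/\sqrt n\\
&\le\big(\kappa(\beta^*+\eta)+C\sqrt\eta+o(1)\big)\ell.
\end{align*}
For small $\eta$ the right-hand side is at most $(c-\eta)\ell$. The set $F$ has bounded size, so $\max_{j\in F}|z_j|\le\sqrt\ell$ with high probability. By Lemma \ref{lemF}, a false discovery $j$ on $\{R\le r\}$ would then have $|T_j|\le(c-\eta+o(1))\ell<\lambda_r$. This contradicts \eqref{S1}.

\medskip
\emph{The case $\tau>\tau^*$.} All our lower bounds use the following coordinates. Choose an orthonormal basis of $\mathbb R^n$, depending only on $X_1$, whose first vector is $X_1/\|X_1\|$. In this basis write
\[
X_i=(g_i,W_i)\quad(i\ge2),\qquad Y=(Y_\parallel,Y_\perp),
\]
where $g_i$ and $Y_\parallel$ are scalars. The entries of $g=(g_i)$ and $W=(W_i)$ are i.i.d.\ $N(0,1/n)$ and independent of $X_1$. We identify a vector $b$ having $b_1=0$ with $(b_i)_{i\ge2}$. If $N\to\infty$ and $N/p\to0$, then
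\begin{equation}\label{top}
\frac1N\sum_{i\le N}|g|_{(i)}=(1+o_P(1))\sqrt{\frac{2\log(p/N)}{n}}.
\end{equation}
The upper bound here follows from \eqref{Q2} and \eqref{tfacts}. For the lower bound, fix $\xi\in(0,1)$. The number of $i$ with $\sqrt n|g_i|>(1-\xi)\sqrt{2\log(p/N)}$ is binomial, and the ratio of its mean to $N$ tends to infinity.

\begin{lemma}\label{lemex}
Assume \eqref{crit} with $\kappa\beta^*>c$, and let $c/\kappa<\beta<\beta^*$. Let $S$ consist of the $k$ indices with the largest $|g_i|$. Put $b_i=\beta\ell\sgn(g_i)$ for $i\in S$ and $b_i=0$ otherwise. Then $\hat S=\{1\}$ with probability tending to one.
\end{lemma}

This vector $b=b(X)$ belongs to $\B(k)$ and has $b_1=0$. Hence $\E\,\FDRw\ge\E\,FDR_X(b(X))\to1$, which completes the proof. \qed

\subsection{Proofs of Theorem \ref{thm3} and Theorem \ref{thm4}(i)}

We now hide the $k$ effects at random among a larger group of columns, so that they imitate the vector $a'\ell e_1$ for a given $a'>0$. Let $k\le N=o(p)$ with $N\to\infty$. Let $D$ consist of the $N$ indices with the largest $|g_i|$, and let $\bar g$ be the mean of $|g_i|$ over $D$. Given $X$, draw $S$ uniformly among the $k$-element subsets of $D$, and put
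\[
b_i=\omega\sgn(g_i)\mathbf 1\{i\in S\},\qquad \omega=\frac{a'\ell\|X_1\|}{k\bar g}.
\]
By \eqref{top},
\begin{equation}\label{omega}
\omega^2=(1+o_P(1))\,\frac{a'^2n}{k^2}\cdot\frac{\log p}{\log(p/N)}.
\end{equation}
We allow the noise level $\sigma\in(0,1]$ to depend on $(X_1,g)$. Let $P_1$ be the resulting law of $(X,S,Y)$. Let $P_0$ be the law of $(X,Y)$ under which $X$ is as before and, given $X$, independently,
\[
Y_\parallel\sim N(a'\ell\|X_1\|,\sigma^2),\qquad Y_\perp\sim N(0,\nu^2I_{n-1}),\qquad\text{where }\nu^2=\sigma^2+k\omega^2/n.
\]

\begin{lemma}\label{lemmix}
Suppose that, in probability, $\sigma\to1$, $k\omega^2\ell^2/n\to0$ and
\[
\Delta:=\frac{k^2}{N}\,e^{\omega^2/\sigma^2}\to0.
\]
Then every procedure satisfies
\begin{equation}\label{mix}
\E_1\Big(\frac{V}{R\vee1}\Big)=P_0(R\ge1)+o(1).
\end{equation}
\end{lemma}

Thus under $P_1$ almost all discoveries are false, whatever the procedure. The left-hand side of \eqref{mix} is at most $\E\,\FDRw$, with $\FDRw$ evaluated at the noise level $\sigma$.

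\begin{proof}[Proof of Theorem \ref{thm3}]
By decreasing $k$ we may assume that $k^2\log p/n\to\tau\in(4a^2/\rho^2,\infty)$. Then $k^2=p^{1-\rho+o(1)}$. Take $N=\lceil p^{1-\rho/2}\rceil$ and $a'\ge a$ such that $\tau>4a'^2/\rho^2$. By \eqref{omega}, provided that $\sigma\to1$,
\[
\omega^2=\Big(\frac{2a'^2}{\rho\tau}+o_P(1)\Big)\log p,\qquad \Delta=p^{-\rho/2+2a'^2/(\rho\tau)+o_P(1)}\to0.
\]
Also $k\omega^2\ell^2/n\to0$, so Lemma \ref{lemmix} applies.

For (i), take $a'>a$ and $\sigma=1$. Under $P_0$ we have $X_1'Y=(a'+o_P(1))\ell$, which exceeds $\lambda_1$ with probability tending to one. Then $\hat b\neq0$ by \eqref{S2}. Thus $P_0(R\ge1)\to1$, and $\E\,\FDRw\to1$.

For (ii), take $a'=a$ and $\sigma^2=\max\{\sigma_0^2,\,1-k\omega^2/n\}$. Then $\sigma\to1$, and $\nu=1$ with probability tending to one. On that event $P_0$ differs from the model with $b=a\ell e_1$ and unit noise only in the variance of the single coordinate $Y_\parallel$. The total variation distance between the two laws therefore tends to zero, and
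\[
\E\,\Pi_X(a\ell e_1)\le P_0(R\ge1)+o(1)\le q+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}(i)]
Take $a'=a$, $\sigma=1$ and $N=\lceil n\log n\rceil$. By \eqref{omega}, $\omega^2\to a^2/(\rho\gamma^2)$ in probability. So Lemma \ref{lemmix} applies and gives $P_0(R\ge1)\le q+o(1)$. Moreover,
\[
\nu^2=1+(\mu+o_P(1))\sqrt{2/n}.
\]
Removing the $o_P(1)$ term changes $P_0$ by $o(1)$ in total variation, since the conditional Kullback--Leibler divergence tends to zero in probability.

After this change, $P_0$ and the model with $b=a\ell e_1$ differ only in the variance of $Y_\perp$, which is $1+\mu\sqrt{2/n}$ and $1$, respectively. By the Neyman--Pearson lemma, the most powerful tests of $P_0$ reject for small values of $(\|Y_\perp\|^2-n)/\sqrt{2n}$. This statistic converges in law to $N(\mu,1)$ under $P_0$ and to $N(0,1)$ under the alternative. The test $\{R\ge1\}$ has asymptotic level at most $q$, so its power is at most $\Phi(\Phi^{-1}(q)+\mu)+o(1)$. This power bounds $\E\,\Pi_X(a\ell e_1)$, and $a\ell e_1\in\B(k,a)$.
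\end{proof}

\subsection{Proof of Theorem \ref{thm4}(ii)}

The projection in Definition \ref{screen} brings the inner products down to the level which appears in the lower bound.

\begin{lemma}\label{lemv}
Under \eqref{poly}, with probability tending to one,
\[
\max_j\|v_j\|\le1+o(1),\qquad \max_j\psi_j\le(\sqrt\rho+o(1))\,\ell/\sqrt n.
\]
\end{lemma}

Below, $R$ and $V$ refer to the SLOPE step, and $r=\lceil\log^2p\rceil$. Since $\Lambda_k^2=O(\sqrt n\log p)$, Lemma \ref{lemF} applies. We start from
\[
\|Y-X\hat b\|^2=\|\epsilon\|^2+\|Xh\|^2-2z'(h+b^\circ)+2z'b^\circ.
\]
On $Q\cap\{R\le r\}$, inequality \eqref{Q1} and Lemmas \ref{lemV} and \ref{lemF} give
\[
\big|\|Xh\|^2-\|h\|^2\big|\le C\Lambda_k^3/\sqrt n=o(\sqrt n),\qquad |z'(h+b^\circ)|\le C\ell\sqrt r\,\Lambda_k=o(\sqrt n).
\]
Given $X$, the variable $z'b^\circ$ is centered normal with standard deviation $\|Xb^\circ\|\le C\Lambda_k=o(\sqrt n)$. Let $Z_n=(\|\epsilon\|^2-n)/\sqrt{2n}$, which converges in law to $N(0,1)$. With high probability, whenever $R\le r$,
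\begin{equation}\label{Ehat}
\hat E=\Big(\|h\|^2+\sqrt{2n}\,\big(Z_n+\Phi^{-1}(1-q)+o(1)\big)\Big)_+.
\end{equation}
When $R\le r$, the vector $h$ is $(k+r)$-sparse. Since $v_j'X_j=1$, we obtain
\begin{equation}\label{bias}
|\tilde b_j-b_j-v_j'\epsilon|=\Big|\sum_{i\ne j}(v_j'X_i)h_i\Big|\le\psi_j\sqrt{k+r}\,\|h\|.
\end{equation}

\emph{FDR.} On $Q\cap\{R>r\}$, Lemma \ref{lemV}(c) gives $V/R\le\max\{\xi,C/\log p\}$ for any fixed $\xi$. On $Q\cap\{R\le r\}$, the false discoveries of SLOPE lie in $F$, and $|F|\le C\log p$. A union bound gives $\max_{j\in F}|v_j'\epsilon|\le\sqrt\ell$ with high probability. By \eqref{bias}, a false discovery can then pass \eqref{rule} only if $\hat E<\|h\|^2$. By \eqref{Ehat} this requires $Z_n<\Phi^{-1}(q)+o(1)$, which has probability $q+o(1)$. Hence $\FDRw\le q+o(1)$ on typical designs.

\emph{Power.} Let $b\in\B(k,a)$ have $s$ non-zero coordinates. By Theorem \ref{thm1}(i), the SLOPE step has power $1-o(1)$. If $s>2r$, then $R>r$ with high probability, and no screening takes place.

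Suppose that $s\le2r$. On $Q$ we have $\|h\|^2\le Cr\ell^2=o(\sqrt n)$, and the right-hand side of \eqref{bias} is $o(1)$. Thus, with high probability, whenever $R\le r$ all $j\in S$ satisfy $|\tilde b_j|\ge(a-o(1))\ell$. Fix $\xi\in(0,\mu)$. If in addition $Z_n+\Phi^{-1}(1-q)\le\mu-\xi$, then Lemma \ref{lemv} and \eqref{Ehat} give
\[
\psi_j^2(k+r)\hat E\le\big(\sqrt2\,\rho\gamma(\mu-\xi)+o(1)\big)\ell^2=\big(a^2(1-\xi/\mu)+o(1)\big)\ell^2,
\]
and the screening removes no true discovery. Therefore $\Pi_X(b)\ge\Phi(\Phi^{-1}(q)+\mu-\xi)-o(1)$, and we let $\xi\downarrow0$. \qed

\section{Discussion}

The condition $k^2\log p/n\to0$ of \citet{KB} is not needed when all non-zero coefficients are strong. It has the right order when the guarantee must hold on the observed design and for coefficients of arbitrary size. The obstruction is a group of undetected effects which jointly imitate a single strong predictor. By Lemma \ref{lemV}(c), under \eqref{basic} this can spoil the false discovery proportion of SLOPE only if the number of discoveries is $O(k^2\log p/n)$. Short lists of discoveries are thus the ones which need a further check. Under \eqref{poly}, and with known $\sigma$, the residual sum of squares provides an asymptotically optimal check.

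Our lower bounds choose $b$ as a function of $X$. They say nothing about the averaged FDR at a fixed $b$, for which the heuristic sequence may well be useful. We have not treated the case $\tau=\tau^*$, and our upper bounds require a fixed $\delta>0$. The constants in Theorems \ref{thm2} and \ref{thm4} are exact, but we do not claim this for the constant $4a^2/\rho^2$ in Theorem \ref{thm3}. Finally, screened SLOPE uses the sparsity bound $k$, while SLOPE itself does not.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lemQ}]
Let $Z\sim N(0,I_p)$. We use the matrix deviation inequality of \citet{LMPV}: for a bounded set $K\subset\mathbb R^p$ and $x>0$, with probability at least $1-2e^{-x^2}$,
\[
\sup_{v\in K}\big|\|Xv\|-\|v\|\big|\le\frac{C}{\sqrt n}\Big(\E\sup_{v\in K}Z'v+x\sup_{v\in K}\|v\|\Big).
\]
Take $K=\{J\le1\}$. Let $M=p^{-1}\sum_je^{Z_j^2/4}$, so that $M\ge1$ and $\E M=\sqrt2$. Then $|Z|_{(i)}^2\le4\log(p/i)+4\log M$, and therefore
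\[
\E\sup_{v\in K}Z'v\le\E\max_i\big(|Z|_{(i)}/\lambda_i\big)\le C.
\]
Next put $d_m=|v|_{(m)}-|v|_{(m+1)}$, with $|v|_{(p+1)}=0$. Then $\|v\|\le\sum_md_m\sqrt m$ and $J(v)\ge\sum_md_mm\lambda_m$. By \eqref{tfacts}, $\sqrt m\lambda_m\ge\Lambda_m/C\ge\lambda_1/C$. Hence $\sup_K\|v\|\le C/\lambda_1$, and the choice $x=\lambda_1$ proves \eqref{Q1}.

The vector $z$ has the law of $(\|\epsilon\|/\sqrt n)Z$, with $Z$ independent of $\epsilon$. So it is enough to prove \eqref{Q2} for $Z$, with an arbitrary fixed $\eta>0$ in place of $\eta_n$. The variables $u_i=2(1-\Phi(|Z|_{(i)}))$ are the increasing order statistics of a uniform sample. If $|Z|_{(i)}>(1+\eta)t_i$, then
\[
u_i<(qi/p)\,e^{-\eta t_i^2}.
\]
The identity of \citet{Simes} states that $P(u_i\le xi/p\text{ for some }i)=x$ for $x\in[0,1]$. Thus the displayed inequality holds for some $i\le\xi p$ with probability at most $\exp\{-\eta\,\Phi^{-1}(1-q\xi/2)^2\}$. It holds for some $i>\xi p$ with probability $o(1)$, by the Glivenko--Cantelli theorem and $q<1$. Letting $\xi\downarrow0$ proves \eqref{Q2}.

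Finally, let $w$ and $v$ be unit vectors with $J(v)\le\sqrt n$. We claim that \eqref{Q1} implies
\[
|w'(G-I)v|\le C\big(J(w)+J(v)\big)/\sqrt n.
\]
If $J(w)\le\sqrt n$, apply \eqref{Q1} to $w+v$ and $w-v$ and use polarization. Otherwise use $|w'(G-I)v|\le\|Xw\|\|Xv\|+1\le CJ(w)/\sqrt n$. The supremum of the left-hand side over $m$-sparse unit vectors $w$ is at least $\sqrt m\,|(G-I)v|_{(m)}$, which proves \eqref{gram}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemV}]
For (a) we use the cone argument of \citet{BLT}. Since $U=z-Gh\in\partial J(\hat b)$,
\[
\|Xh\|^2\le z'h+J(b)-J(b+h).
\]
By \eqref{Q2}, $z'h\le(1+\eta_n)J(h)/c$. To bound $J(b+h)$ from below, assign $\lambda_1,\dots,\lambda_s$ to $S$ in the order of $|b|$, and the remaining weights to $S^c$ in the order of $|h|$. This gives
\[
J(b+h)\ge J(b)-\Lambda_s\|h\|+\sum_{i>s}\lambda_i|h|_{(i)}\ge J(b)-2\Lambda_s\|h\|+J(h).
\]
For large $n$ we conclude that
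\[
\|Xh\|^2+\frac{\delta}{2c}J(h)\le2\Lambda_s\|h\|.
\]
Hence $J(h)\le C\Lambda_s\|h\|$. Now \eqref{Q1} yields $\|Xh\|\ge(1-o(1))\|h\|$, and (a) follows. Part (b) follows from (a) and \eqref{gram}.

For (c), we may assume that $s\ge1$, since $h=0$ when $s=0$. Let $1\le m\le V$. At most $V-m$ indices have $|z_j|>|z|_{(V-m+1)}$, and at most $m-1$ have $|\Gamma_j|>|\Gamma|_{(m)}$. Some false discovery is in neither group, so \eqref{S1} gives
\begin{equation}\label{key}
c\,t_R\le(1+\eta_n)\,t_{V-m+1}+|\Gamma|_{(m)}.
\end{equation}

We first show that $R\le s/\zeta$ for a small constant $\zeta=\zeta(q,\delta)<1/2$. Otherwise $V\ge(1-\zeta)R$, and $m=\lceil\zeta R\rceil$ satisfies $s\le m\le V$ and $V-m+1\ge(1-2\zeta)R$. By \eqref{tfacts} and $t_R\ge t_p$, we have $t_{V-m+1}\le(1+\delta/2)t_R$ if $\zeta$ is small enough, and also $t_m\le Ct_R$. By (b),
\[
|\Gamma|_{(m)}\le Ct_m\Lambda_k/\sqrt n=o(t_R).
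\]
This contradicts \eqref{key}.

Thus $R\le Cs=o(p)$. Suppose now that $V>\xi R$, and take $m=\lceil V/2\rceil$. Since $t_R\to\infty$ uniformly and $V-m+1\ge\xi R/2$, \eqref{tfacts} gives $t_{V-m+1}=(1+o(1))t_R$. Also $\Lambda_m\le C\Lambda_s$. For large $n$, \eqref{key} and (b) therefore imply
\[
\frac\delta2\,t_R\le\frac{C\Lambda_s^2}{\sqrt{Vn}}.
\]
Finally, $R\le Cs$ and \eqref{tfacts} give $\Lambda_s^2\le Cst_s^2\le Cst_R^2$. Hence $V\le C\Lambda_s^4/(nt_R^2)\le Cs\Lambda_s^2/n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemF}]
Outside $\hat S$ we have $h=-b$. As $|\hat S|\le r$, it follows that $\|b^\circ\|\le\|h\|\le C\Lambda_k$. The vector $h+b^\circ=\hat b-(b-b^\circ)$ is $2r$-sparse and has norm at most $C\Lambda_k$. Since $\Lambda_{2r}^2\le2r\Lambda_k^2=o(n)$, \eqref{gram} gives
\[
\|\Gamma-(G-I)b^\circ\|_\infty=\|(G-I)(h+b^\circ)\|_\infty\le C\ell\sqrt r\,\Lambda_k/\sqrt n=o(\ell).
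\]
A false discovery $j$ has $|z_j+\Gamma_j|>\lambda_r=(c+o(1))\ell$ and $|z_j|\le(1+o(1))\ell$. So it belongs to $F$. If $m=|F|\ge1$, then \eqref{gram} applied to $b^\circ$ gives
\[
\frac{\delta\ell}2\le\frac{C(\Lambda_m+\Lambda_k)\Lambda_k}{\sqrt{mn}}\le o(\ell)+\frac{Ck\ell^2}{\sqrt{mn}},
\]
and hence $m\le Ck^2\ell^2/n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemrow}]
It is enough to consider $|A|=k$. Given $X_j$, each signed sum $\sum_{i\in A}\pm G_{ij}$ is $N(0,k\|X_j\|^2/n)$. The number of choices of $j$, $A$ and the signs is at most
\[
p\,(2ep/k)^k=\exp\{(1-\theta+o(1))\,k\log p\}.
\]
By a union bound and \eqref{coh}, with probability tending to one all these sums are at most $(1+o(1))\,k\sqrt{2(1-\theta)\log p/n}=\kappa+o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemmany}]
Let $B=\{i:|b_i|>(\beta^*+\eta)\ell\}$ and $Z_i=\sgn(b_i)z_i/\|X_i\|$. Put $x=\sqrt{\theta-u^*}-\eta/2$ and
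\[
M=\#\{i\in B:Z_i>x\ell\},\qquad \bar M=\E_XM=|B|\,(1-\Phi(x\ell)).
\]
We claim that $\bar M\to\infty$, that $\bar M\ge p^{u^*}$ for large $n$, and that $M\ge\bar M/2$ with high probability.

If $\theta=0$, then $u^*=0$ and $x<0$. So $\bar M=(1-o(1))|B|$, and Markov's inequality for $|B|-M$ proves the claim.

If $\theta>0$, then $u^*<\theta$, and $0<x<1$ for small $\eta$. We have $\bar M=p^{\theta-x^2+o(1)}$ with $\theta-x^2>u^*$. By \eqref{coh}, the correlations between the $Z_i$ are $O(1/k)=o(\ell^{-2})$. The joint density of any two of them is therefore $1+o(1)$ times the product density on $[x\ell,3\ell]^2$. The probability that one of the two exceeds $3\ell$ is at most $p^{-9}=o((1-\Phi(x\ell))^2)$. Thus $\E_XM^2\le\bar M+(1+o(1))\bar M^2$, and Chebyshev's inequality proves the claim.

On $Q$, Lemma \ref{lemV}(b) gives $|\Gamma|_{(m)}\le C\ell/\sqrt m$ for $m\le k$. So the number of indices with $|\Gamma_i|>\eta\ell/4$ is bounded. If $M\ge\bar M/2$ and $R\le r$, there are consequently $m=\lceil\bar M/4\rceil$ unselected indices with
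\[
|T_i|\ge\big(\beta^*+\eta+x-\eta/4-o(1)\big)\ell=\big(c\sqrt{1-u^*}+\eta/4-o(1)\big)\ell.
\]
By \eqref{S2} and \eqref{tfacts}, the mean of these $|T_i|$ is at most $\Lambda_m/\sqrt m\le(c\sqrt{1-u^*}+o(1))\ell$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemex}]
We exhibit a solution together with its subgradient, as in the primal--dual witness method of \citet{W}. By \eqref{top}, $X_1'Y=(\kappa\beta+o_P(1))\ell$. Hence $x=(X_1'Y-\lambda_1)/\|X_1\|^2$ is positive with probability tending to one. The candidate $xe_1$ has residual $(\lambda_1/\|X_1\|,Y_\perp)$, and its vector $U$ is
\[
U_1=\lambda_1,\qquad U_{-1}=(U_i)_{i\ge2}=\frac{\lambda_1}{\|X_1\|}\,g+W'Y_\perp.
\]
It suffices to prove that, with probability tending to one,
\begin{equation}\label{wit}
|U_{-1}|_{(m)}<\lambda_{m+1}\qquad\text{for }1\le m<p.
\end{equation}
Indeed, then $U'v\le J(v)$ for all $v$, with equality exactly at the non-negative multiples of $e_1$. So $xe_1$ is a minimizer. All minimizers have the same fitted values, and hence the same $U$, so it is the only one.

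Let $\nu^2=1+\|b\|^2/n$, which is deterministic and tends to one. Given $(X_1,g)$, we have $Y_\perp\sim N(0,\nu^2I_{n-1})$. Thus $Y_\perp$ is independent of $(X_1,g)$, and $\varsigma^2=\|Y_\perp\|^2/n\to1$ in probability. Given $(X_1,g,Y_\perp)$, Gaussian conditioning yields
\[
W'Y_\perp\sim N\Big(\frac{\varsigma^2}{\nu^2}\,b,\ \varsigma^2\Big(I-\frac{bb'}{n\nu^2}\Big)\Big).
\]
Adding $\varsigma Z_0b/(\nu\sqrt n)$, with an independent $Z_0\sim N(0,1)$, turns the covariance into $\varsigma^2I$. Therefore
\[
U_{-1}=(1+o_P(1))\,b+w,\qquad w=\frac{\lambda_1}{\|X_1\|}\,g+\varsigma Z,
\]
where the factor in front of $b$ is a scalar and $Z$ is a standard Gaussian vector independent of $(X_1,g,Y_\perp)$.

Given $(X_1,Y_\perp)$, the coordinates of $w$ are i.i.d.\ centered normal with variance $1+o_P(1)$. By Lemma \ref{lemQ}, the $m$-th largest $|U_i|$ over $i\notin S\cup\{1\}$ is at most $(1+o_P(1))t_m$, uniformly in $m$.

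On $S$ we use $\max_i|g_i|=o_P(1)$ and the independence of $Z$ and $S$. By the identity of Simes, with probability at least $1-\xi$ we have $|Z_S|_{(m)}^2\le2\log(k/(\xi m))$ for all $m\le k$. With $u=\min\{\theta,\log m/\log p\}$, formula \eqref{beta} then gives, uniformly in $m\le k$,
\[
|U_S|_{(m)}\le\big(\beta+\sqrt{\theta-u}+o_P(1)\big)\ell\le c\,t_m-\big(\beta^*-\beta-o_P(1)\big)\ell.
\]

So there is a constant $c'\in(1,c)$ such that, with probability tending to one, the $m$-th largest $|U_i|$ in each of the two groups is at most $c't_m$ for all $m$. Of the $m$ largest coordinates of $|U_{-1}|$, at least $m'=\max\{\lceil m/2\rceil,m-k\}$ belong to the same group. Hence $|U_{-1}|_{(m)}\le c't_{m'}$.

It remains to note that $t_{m'}/t_{m+1}\to1$ uniformly in $m$, by \eqref{tfacts}. For $m\le\sqrt{kp}$ we have $(m+1)/m'\le4$ and $t_{m+1}\to\infty$. For larger $m$ we have $(m+1)/m'\to1$. This proves \eqref{wit}.
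\end{proof}

\begin{proof}[Proof of Lemma \ref{lemmix}]
We argue conditionally on $(X_1,g)$. All quantities to be estimated lie in $[0,1]$, so convergence in probability of the conditional bounds is sufficient.

Under $P_1$, the mean of $Y_\parallel$ given $S$ is $\omega\sum_{i\in S}|g_i|$. Over the choice of $S$, this has expectation $a'\ell\|X_1\|$ and variance at most $k\omega^2\max_ig_i^2=o_P(1)$. Replacing it by $a'\ell\|X_1\|$ changes the law of $(X,S,Y)$ by $o(1)$ in total variation. We make this replacement.

The likelihood ratio $L_S$ of $(X,Y)$ given $S$, with respect to $P_0$, now involves only $(W,Y_\perp)$. We compute its second moments in the way that is standard in sparse detection \citep{ITV,Ver}. The $n-1$ rows of $(\sqrt nW,Y_\perp/\nu)$ are independent centered Gaussian vectors. Their covariance is $I$ under $P_0$. Given $S$, it is $I+A_S$, where
\[
A_S=\frac1{\nu\sqrt n}\begin{pmatrix}0&b\\ b'&0\end{pmatrix}
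\]
has operator norm smaller than one. For two sets $S,S'$ with $H=|S\cap S'|$, Gaussian integration gives
\[
\E_0L_SL_{S'}=\det(I-A_SA_{S'})^{-(n-1)/2}=\Big(1-\frac{\omega^2H}{n\nu^2}\Big)^{-(n-1)}\le e^{\omega^2H/\sigma^2}.
\]
The inequality uses $-\log(1-x)\le x/(1-x)$ and $n\nu^2-\omega^2H\ge n\sigma^2$. For independent uniform $S,S'$ and $y\ge0$,
\[
\E(1+y)^H\le\sum_j\binom kj\Big(\frac{yk}N\Big)^j\le e^{yk^2/N}.
\]
So the average $\bar L$ of $L_S$ satisfies $\E_0\bar L^2\le e^\Delta\to1$. Consequently
\begin{equation}\label{tv}
P_1(R\ge1)=P_0(R\ge1)+o(1).
\end{equation}

For $i\in D$, let $\bar L_i$ be the average of $L_S$ over the sets containing $i$. For two such sets, $H-1$ is the overlap of two uniform $(k-1)$-element subsets of $N-1$ points. The same computation gives $\E_0\bar L_i^2\le e^{\omega^2/\sigma^2}e^\Delta$. Put $\phi_i=\mathbf 1\{i\in\hat S\}/(R\vee1)$, so that $\sum_i\phi_i^2\le1$. By the Cauchy--Schwarz inequality,
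\[
\E_1\Big(\frac{TR}{R\vee1}\Big)=\frac kN\sum_{i\in D}\E_0(\phi_i\bar L_i)\le\frac kN\Big(\sum_{i\in D}\E_0\bar L_i^2\Big)^{1/2}\le\sqrt{\Delta e^\Delta}\to0.
\]
Since $(V+TR)/(R\vee1)=\mathbf 1\{R\ge1\}$, this and \eqref{tv} prove the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemv}]
Let $N=\lfloor n/\log^2p\rfloor$, and first take $j=1$. The columns on which we regress are indexed by the set $D$ of the $N$ largest $|g_i|$. The number of $i$ with $\sqrt n|g_i|>\sqrt{2\log(2p/N)}$ is binomial with mean at most $N/2$. By the Chernoff bound, with probability at least $1-e^{-N/6}$,
\[
\max_{i\notin D\cup\{1\}}|g_i|\le\sqrt{2\log(2p/N)/n}=(\sqrt\rho+o(1))\,\ell/\sqrt n.
\]

Let $f$ be the projection of $X_1$ on the span of the columns of $X_D$. Under \eqref{Q1}, the smallest singular value of $X_D$ is at least $1-C\Lambda_N/\sqrt n=1-o(1)$. By \eqref{coh}, $\|X_D'X_1\|\le C\ell\sqrt{N/n}=o(1)$. Hence $\|f\|=o(1)$ and $v_1=(1+o(1))(X_1-f)$, so that $\|v_1\|=1+o(1)$.

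For $i\in D$ we have $v_1'X_i=0$. For the other $i\ne1$,
\[
(X_1-f)'X_i=g_i\,(X_1-f)_\parallel-f_\perp'W_i.
\]
Given $(X_1,g,W_D)$, the last term is centered normal with variance at most $\|f\|^2/n$. It exceeds $2\|f\|\ell/\sqrt n$ in absolute value with probability at most $p^{-4}$.

Thus the bounds for $j=1$ hold under \eqref{Q1}, outside an event of probability at most $e^{-N/6}+p^{-3}$. The event \eqref{Q1} is common to all $j$, and a union bound over $j$ completes the proof.
\end{proof}

\end{document}
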